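# Minimax Rates for Constrained Exploration via Occupancy Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained maximum-entropy exploration seeks a parametrized policy whose occupancy measure is as spread out as a convex constraint permits. The main theorem of Wolf, Fatkhullin and He [1] brings the penalty gap, which is the entropy gap plus $\beta$ times the squared violation, below $\epsilon$ with $\widetilde O((1+\beta)^3\epsilon^{-3})$ rollouts. Under strong duality, this solves the constrained problem with $\widetilde O(\epsilon^{-6})$ rollouts.

We introduce Policy Gradient Tracking (PGT), a single-loop method that uses one rollout per iteration. With $d$ state-action pairs, its $N$-th iterate has entropy gap $\widetilde O(d/N)$ and violation $\widetilde O(\sqrt{d/N})$, with high probability and for all $N$ at once. The two complexities above therefore drop to $\widetilde O(d(1+\beta)/\epsilon)$ and $\widetilde O(d/\epsilon^2)$. We retain the assumptions of [1] on the policy class, but need neither strong duality, nor a smooth constraint, nor a smoothed entropy. Lower bounds show that, for a well-conditioned class and $\beta$ above a constant, both complexities are optimal up to logarithms, jointly in $d$, $\beta$ and $\epsilon$.

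## 1 Introduction

An agent that receives no reward can prepare for later tasks by maximizing the entropy of its state-action visitation [2]. In applications it must also respect cost budgets or stay near a reference behavior. These requirements are convex in the occupancy measure. They are non-convex in the policy parameters, and can be evaluated only through sampled trajectories.

For general softmax policies, Ying et al. [3] bound the gap and violation averaged over the iterates, using $\widetilde O(\epsilon^{-4})$ rollouts. Wolf et al. [1] obtain a single good policy through a quadratic penalty, at the price of $\widetilde O(\epsilon^{-6})$ rollouts in batches of order $\epsilon^{-4}$. They leave the reduction of both quantities open.

We show that the two errors in this problem have different statistical costs. The violation decays like $N^{-1/2}$, while the entropy gap can decay like $N^{-1}$. This distinction matters for the main theorem of [1]: a common rate $N^{-1/2}$ would give only $\epsilon^{-2}+\beta\epsilon^{-1}$ rollouts for the penalty gap.

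**Contributions.**

- **(C1)** We design PGT, which tracks the occupancy measure and its Jacobian and imposes the constraint on the linearized occupancy. It has no multiplier, penalty parameter or importance weight.
- **(C2)** We prove that every iterate attains both rates, for the exact entropy and any convex Lipschitz constraint, without a constraint qualification (Theorem 5.3). The policies executed during training have polylogarithmic entropy regret.
- **(C3)** We prove lower bounds (Theorem 6.1). For fixed dimension and conditioning, gap $\epsilon$ and violation $\delta$ under a Slater margin $\xi\ge0$ cost $\widetilde\Theta(\epsilon^{-1}+(\delta+\xi\epsilon)^{-2})$ rollouts.

| | Guarantee | Qualification | Penalty gap $\le\epsilon$ | Gap and violation $\le\epsilon$ |
|---|---|---|---|---|
| VR-PDPG [3] | average | Slater | – | $\epsilon^{-4}$ |
| PGP [1] | last iterate | strong duality (last column) | $(1+\beta)^3\epsilon^{-3}$ | $d^3\epsilon^{-6}$ |
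| **PGT** | all iterates | none | $d(1+\beta)\epsilon^{-1}$ | $d\epsilon^{-2}$ |
| **Lower bound** | any method | even with Slater | $d\beta\epsilon^{-1}$ for $\beta\ge144$ | $d\epsilon^{-2}$ |

*Table 1: Rollouts, up to logarithms and conditioning. Entries without $d$ leave that dependence implicit.*

## 2 Related Work

**Entropy Maximization.** The unconstrained problem is due to Hazan et al. [2]. In tabular MDPs, Tiapkin et al. [4] obtain the rate $\epsilon^{-2}$ for visitation entropy and $\epsilon^{-1}$ for trajectory entropy, which has a Bellman structure.

**Convex Reinforcement Learning.** Zhang et al. [5] use hidden convexity to prove global convergence of policy gradient. With variance reduction, smooth unconstrained utilities need $\widetilde O(\epsilon^{-2})$ samples [6, 7]. Bai et al. [8] reach this rate with constraints under Slater's condition, but optimize over occupancy measures directly. Recent work covers last iterates for linear constrained MDPs [9] and mixture policies for concave utilities with linear features [10].

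**Optimization Literature.** Hidden strong convexity yields the rate $\widetilde O(\epsilon^{-1})$ when gradients are unbiased and there are no functional constraints [11]. Fatkhullin et al. [12] avoid constraint qualifications by shifting the constraints, using exact oracles. For strongly convex online learning with stochastic convex constraints, Yu et al. [13] prove logarithmic regret and square-root violation without Slater's condition.

**Origins of the Method.** Besides the constraint shift, we borrow two ideas. The first is to linearize only the inner map of a composition and then take a damped step [14]. A stochastic version appears in [15], and [16] studies Gauss–Newton steps under hidden convexity. This differs from [17], which linearizes the constraint function itself. The second is the one-sample Hessian-aided estimator of [18, 19], which we apply to the occupancy measure and its Jacobian. Our analysis adds a treatment of the exact entropy without a lower bound on occupancies, and an argument in which the estimation error enters the entropy gap only through its square.

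## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|V\|_{L^q}=(\mathbb E\|V\|^q)^{1/q}$, and $[x]_+=\max\{x,0\}$. The symbol $\widetilde O$ hides logarithmic factors.

**Markov Decision Process.** The state and action sets $\mathcal S,\mathcal A$ are finite, $d=|\mathcal S||\mathcal A|\ge2$, and $\gamma\in(0,1)$ is the discount. The learner does not know the dynamics and samples trajectories from a fixed initial distribution.

**Policy Parametrization.** Policies have the form $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$, where $\theta$ lies in a closed convex set $\Theta\subset\mathbb R^p$.

**Occupancy Measure.** For $i=(s,a)$, let
$$\lambda_i(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta\big((s_t,a_t)=i\big).$$
A *rollout* runs $\pi_\theta$ for an independent number $T\ge1$ of steps, with $\mathbb P(T=t)=(1-\gamma)\gamma^{t-1}$. It returns
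$$X=(s_{T-1},a_{T-1}),\qquad Z=\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t),\qquad W=\sum_{t<T}\nabla^2\log\pi_\theta(a_t|s_t),$$
and we set $Q=ZZ^\top+W$. Then $X\sim\lambda(\theta)$, and the Jacobian $J(\theta)$ of $\lambda$ has rows $J_i=\mathbb E[\mathbf 1_{X=i}Z]$.

## 4 Problem Formulation

With $\mathcal H(\lambda)=-\sum_i\lambda_i\log\lambda_i$, we study
$$\max_{\theta\in\Theta}\ F_1(\theta):=\mathcal H(\lambda(\theta))\quad\text{s.t.}\quad F_2(\theta):=\mathcal R(\lambda(\theta))\le0.\tag{CME}$$
The known function $\mathcal R:\mathbb R^d\to\mathbb R$ is convex and, after rescaling, $1$-Lipschitz in $\ell_1$. If it is given only on a known convex set $K$ containing the occupancies, we extend it by $y\mapsto\inf_{x\in K}\{\mathcal R(x)+\|x-y\|_1\}$. **Examples** include:

- **(Many Costs)** $\mathcal R(\lambda)=\max_j(\langle c_j,\lambda\rangle-b_j)$ with $\|c_j\|_\infty\le1$. The number of costs does not enter our bounds.
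- **(Imitation)** $\mathcal R(\lambda)=\|\lambda-\lambda^{\rm ref}\|_1-b$.
- **(Set Constraints)** The $\ell_1$-distance to a closed convex set, such as a KL ball or an affine subspace.

Let $\lambda^*$ be an optimal feasible occupancy and $F^*=\mathcal H(\lambda^*)$. We call $\theta$ an *$(\epsilon,\delta)$-solution* if $F^*-F_1(\theta)\le\epsilon$ and $F_2(\theta)\le\delta$. The *penalty gap* bounded in [1, Thm. 5.4] is
$$P_\beta(\theta)=F^*-F_1(\theta)+\beta[F_2(\theta)]_+^2 .$$

## 5 Policy Gradient Tracking Method

**Damped steps average their targets.** Put $\alpha_k=1/(k+1)$. The *target* of a direction $v$ at $\theta_k$ is
$$y_k(v)=(k+1)\lambda(\theta_k+\alpha_kv)-k\lambda(\theta_k)\ \approx\ \lambda(\theta_k)+J(\theta_k)v .$$
If $\theta_{k+1}=\theta_k+\alpha_kv_k$, telescoping gives
$$\lambda(\theta_N)=\frac1N\Big(\lambda(\theta_1)+\sum_{k=1}^{N-1}y_k(v_k)\Big).\tag{Avg}$$
Thus the last iterate is nearly feasible whenever the targets are. PGT enforces this for its estimated targets and uses the remaining freedom to increase the entropy.

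Given a confidence level $\rho\in(0,1)$ and the constants $\ell_\psi,L_\psi,\mu$ of Section 5.1, or upper bounds on them, set
$$G^2=\frac{8\ell_\psi^2+2L_\psi}{1-\gamma},\quad \kappa=1+2\mu G,\quad q_k=\Big\lceil\log\frac{4k^2}{\rho}\Big\rceil,\quad b_k=7\kappa^2q_k^{5/2}\sqrt{\frac dk}.$$
Note that $q_k\ge\max\{2,1+\log k\}$.

**Algorithm 1 (PGT).** Choose any $\theta_0\in\Theta$. Set $v_0=0$, $A=0\in\mathbb R^d$ and $B=0\in\mathbb R^{d\times p}$. For $k=0,1,2,\dots$, skipping steps 1 and 2 when $k=0$:

1. *Estimate.* Set $\hat\lambda_k=A/k$ and $\hat J_k=B/k$. Let $\bar\lambda_k$ be $\hat\lambda_k$ clipped entrywise to $[e^{-q_k},1]$, and put $\hat g_k=-\hat J_k^\top\log\bar\lambda_k$.
2. *Project.* Let $v_k$ be the Euclidean projection of $2\mu^2\hat g_k$ onto the convex set
$$\mathcal V_k=\{v:\ \|v\|\le2\mu,\ \ \theta_k+\alpha_kv\in\Theta,\ \ \mathcal R(\hat\lambda_k+\hat J_kv)\le b_k\}.$$
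If $\mathcal V_k$ is empty, set $v_k=0$.
3. *Move.* Set $\theta_{k+1}=\theta_k+\alpha_kv_k$.
4. *Sample.* Draw $U\sim\mathrm{Unif}[0,1]$ and one rollout at $\tilde\theta_k=\theta_k+U\alpha_kv_k$.
5. *Track.* With $u=(k+U)\alpha_kv_k$, add $1+\langle Z,u\rangle$ to entry $X$ of $A$, and add $Z+Qu$ to row $X$ of $B$.

Computing $\theta_N$ takes at most $N$ rollouts, each of mean length $1/(1-\gamma)$. Step 5 needs only a Hessian-vector product.

### 5.1 Theoretical Analysis

**Assumption 5.1 (Softmax Parametrization).** The logits are $C^2$ in $\theta$, with $\|\nabla\psi\|\le\ell_\psi$ and $\|\nabla^2\psi\|\le L_\psi$ on $\mathcal S\times\mathcal A\times\Theta$, where $\ell_\psi>0$.

**Assumption 5.2 (Hidden Convexity towards $\lambda^*$).** There are $\mu>0$ and $\bar\alpha\in(0,1]$ such that, for all $\theta\in\Theta$ and $\alpha\in(0,\bar\alpha]$, some $\theta_\alpha\in\Theta$ satisfies
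$$\lambda(\theta_\alpha)=(1-\alpha)\lambda(\theta)+\alpha\lambda^*,\qquad\|\theta_\alpha-\theta\|\le\alpha\mu\|\lambda(\theta)-\lambda^*\|_1 .$$

The first is Assumption 5.1 of [1]. The second follows from their Assumption 5.2, with the same constant, by applying the local Lipschitz inverse and $\|\cdot\|\le\|\cdot\|_1$. Of their smoothness assumption we keep only the Lipschitz continuity of $\mathcal R$, and we drop strong duality.

**Theorem 5.3 (Last-Iterate Rates).** *Under Assumptions 5.1 and 5.2, with probability at least $1-\rho$, the iterates of Algorithm 1 satisfy, for all $N\ge1$,*
$$F^*-F_1(\theta_N)\le650\,\kappa^4q_N^8\,\frac dN,\qquad F_2(\theta_N)\le35\,\kappa^2q_N^{5/2}\sqrt{\frac dN}.$$
*On the same event, for all $N\ge1$ and all $\beta\ge0$,*
$$P_\beta(\theta_N)\le650\,(1+\beta)\,\kappa^4q_N^8\,\frac dN .$$
*The statement holds for any feasible occupancy $\lambda^*$ satisfying Assumption 5.2, optimal or not.*

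*Proof (Sketch).* The tracking errors are normalized martingales, of order $k^{-1/2}$. The slack $b_k$ therefore keeps the direction towards $\lambda^*$ inside $\mathcal V_k$, and (Avg) bounds the violation. We then compare $v_k$ with that direction. Strong concavity of $\mathcal H$ pays for its squared length, and only the squared gradient error remains. The full proof is in Appendix B. ∎

Thus $P_\beta\le\epsilon$ after $\widetilde O((1+\beta)/\epsilon)$ iterations, as in [1, Thm. 5.4], but each batch of $\widetilde O((1+\beta^2)/\epsilon^2)$ rollouts is replaced by one rollout. One run also serves every $\beta$.

### 5.2 Sample Complexity Analysis

**Corollary 5.4.** *Let Assumptions 5.1 and 5.2 hold and let $\epsilon\in(0,1]$. Each of the following holds with probability at least $1-\rho$.*

*(a) For $\delta>0$, PGT finds an $(\epsilon,\delta)$-solution with $\widetilde O(\kappa^4d(\epsilon^{-1}+\delta^{-2}))$ rollouts.*

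*(b) If strong duality holds with multiplier $\nu^*$, then $|F_1(\theta_N)-F^*|\le\epsilon$ and $F_2(\theta_N)\le\epsilon$ after $\widetilde O(\kappa^4d(1+\nu^*)^2\epsilon^{-2})$ rollouts.*

*(c) Suppose that $\lambda(\Theta)$ is convex and contains $\lambda^*$, that Assumption 5.2 holds towards each of its points, and that $F_2(\bar\theta)\le-\xi$ for some $\bar\theta\in\Theta$ and a known $\xi\ge0$. Let $\delta\ge0$ with $\delta+\xi>0$. Then PGT, run with the constraint $\mathcal R+\xi\epsilon/(2\log d)$, finds an $(\epsilon,\delta)$-solution with*
$$\widetilde O\big(\kappa^4d\,(\epsilon^{-1}+(\delta+\xi\epsilon)^{-2})\big)$$
*rollouts. The case $\delta=0$ gives exact feasibility.*

*(d) For all $N$, the executed policies satisfy*
$$\sum_{k<N}[F^*-F_1(\tilde\theta_k)]_+=O(\kappa^4d\,q_N^9),\qquad\sum_{k<N}[F_2(\tilde\theta_k)]_+=O(\kappa^2q_N^{5/2}\sqrt{dN}).$$

The proof is in Appendix B.2. Choosing $\rho=1/(N+1)$ gives the penalty bound and parts (a) and (b) in expectation, which is the form used in [1]. This is because $|F^*-F_1|\le\log d$ and $F_2\le2$ always hold.

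## 6 Lower Bounds

We now allow any algorithm that knows everything except the transition kernel. It collects $N$ trajectories, with adaptively chosen policies and lengths, and outputs $\theta\in\Theta$.

Let $\mathcal C_d$ be the class of feasible instances with $d$ state-action pairs, $\gamma=\frac12$, $p=1$, $\ell_\psi=1$ and $L_\psi=0$, such that $\lambda(\Theta)$ is convex, contains $\lambda^*$, and satisfies Assumption 5.2 towards each of its points with $\mu=14$. On this class, $\kappa$ is an absolute constant.

**Theorem 6.1 (Optimality).** *There is an absolute constant $c>0$ such that the following holds for even $d\ge8$ and $0<\epsilon\le c/\log d$.*

*(a) If an algorithm achieves $P_\beta\le\epsilon$ with probability $2/3$ on every instance of $\mathcal C_d$, then $N\ge c/\epsilon$. If $\beta\ge144$, then also*
$$N\ge\frac{c\,d}{\log d}\cdot\frac{\beta}{\epsilon}.$$

*(b) Let $0\le\delta\le c/\log d$ and $0\le\xi\le1/16$, with $\delta+\xi>0$. If an algorithm finds an $(\epsilon,\delta)$-solution with probability $2/3$ on every instance of $\mathcal C_d$ with $\min_\Theta F_2\le-\xi$, then*
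$$N\ge c\Big(\frac1\epsilon+\frac{d}{\log d}\cdot\frac1{(\delta+\xi\epsilon)^2}\Big).$$

*Without the factor $d/\log d$, both bounds already hold for a single affine constraint.*

*Proof (Sketch).* The term $1/\epsilon$ comes from locating the unconstrained maximizer. For the other terms, we let the feasible boundary depend on the distance from an unknown transition law to the uniform law. A good policy then yields a tolerant uniformity test, whose cost is known [20]. The full proof is in Appendix C. ∎

Part (b) matches Corollary 5.4(c) in $\epsilon$, $\delta$ and $\xi$. It also matches in $d$ whenever $\delta\le\sqrt\epsilon$.

## 7 Concluding Remarks & Future Work

Tracking the occupancy measure and its Jacobian gives optimal last-iterate rates for constrained exploration from one rollout per step. The price is computational: PGT stores up to $\min\{N,d\}$ rows of length $p$, and each step is a convex projection that involves $\mathcal R$. We have not tested it numerically.

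As in [1], the bounds contain $\mu^4$, and $\mu$ can be large for nearly deterministic policies or large state spaces. The optimal dependence on $\kappa$ remains open, as does the dependence on $d$ when $\delta\gg\sqrt\epsilon$.

## A Useful Technical Lemmas

### A.1 Moments and Regularity

The first inequality is classical (cf. [21, 22]). We include its short proof.

**Lemma A.1.** *For martingale differences $D_j$ in a Euclidean space and $q\ge2$,*
$$\Big\|\sum_jD_j\Big\|_{L^q}^2\le(q-1)\sum_j\|D_j\|_{L^q}^2 .$$

*Proof.* Let $M,D\in L^q$ with $\mathbb E[D|M]=0$. For $\eta>0$ put $\phi(t)=\mathbb E(\eta+\|M+tD\|^2)^{q/2}$. Then $\phi'(0)=0$, and Hölder's inequality gives $\phi''\le q(q-1)\phi^{1-2/q}\|D\|_{L^q}^2$. Hence $(\phi^{2/q})''\le2(q-1)\|D\|_{L^q}^2$. Integrating twice and letting $\eta\to0$ yields $\|M+D\|_{L^q}^2\le\|M\|_{L^q}^2+(q-1)\|D\|_{L^q}^2$. The claim follows by induction. ∎

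**Lemma A.2 (Rollout Moments).** *Let $Y=\|Z\|^2+\|W\|$. For all $\theta\in\Theta$ and integers $q\ge1$, we have $\|Y\|_{L^q}\le q^2G^2$. In particular, $\|Z\|_{L^q}\le qG$, $\|Q\|_{L^q}\le q^2G^2$ and $\mathbb E\|Z\|^2\le G^2$.*

*Proof.* Given $T$, the vector $Z$ is a sum of $T$ martingale differences of norm at most $2\ell_\psi$. Lemma A.1 with exponent $2q$ gives $\mathbb E[\|Z\|^{2q}|T]^{1/q}\le4(2q-1)\ell_\psi^2T$.

Since $\nabla^2\log\pi_\theta=\nabla^2\psi-\mathbb E_a\nabla^2\psi-\mathrm{Cov}_a(\nabla\psi)$, we have $\|W\|\le(2L_\psi+\ell_\psi^2)T$. Therefore $\mathbb E[Y^q|T]^{1/q}\le q(8\ell_\psi^2+2L_\psi)T$.

Finally, $\mathbb ET^q\le\mathbb E[T(T+1)\cdots(T+q-1)]=q!/(1-\gamma)^q$, so $\|T\|_{L^q}\le q/(1-\gamma)$. ∎

The entropy is not smooth in $\lambda$. The next lemma shows that it is nevertheless smooth in $\theta$.

**Lemma A.3 (Regularity).** *Along any segment $t\mapsto\theta+th$ in $\Theta$, with primes denoting $t$-derivatives,*
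$$\lambda_i'=\langle J_i,h\rangle,\qquad J_i'=\mathbb E[\mathbf 1_{X=i}Qh],\qquad F_1'=\langle g,h\rangle,\quad\text{where } g:=-\sum_{i:\lambda_i>0}J_i\log\lambda_i.$$
*Moreover, $\|\lambda''\|_1\le G^2\|h\|^2$ and $|F_1''|\le L\|h\|^2$, with $L=4G^2(\log d+2)$.*

*Proof.* The probability $p_\theta$ of a finite trajectory satisfies $\nabla p_\theta=p_\theta Z$ and $\nabla^2p_\theta=p_\theta Q$. Rollouts of length $n$ contribute $O(n^2\gamma^n)$ to the differentiated series for $\lambda_i$, uniformly on $\Theta$. Termwise differentiation is thus valid. It gives the first two formulas, and $\|\lambda''\|_1\le\mathbb E|h^\top Qh|\le G^2\|h\|^2$.

Softmax policies have full support, so the support of $\lambda(\theta)$ does not depend on $\theta$. Summing over it and using $\sum_i\lambda_i'=0$, we obtain the formula for $F_1'$ and
$$F_1''=\mathbb E\big[h^\top Qh\,\log(1/\lambda_X)\big]-\sum_i(\lambda_i')^2/\lambda_i .$$
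By Cauchy–Schwarz, the last sum is at most $\mathbb E\langle Z,h\rangle^2\le G^2\|h\|^2$.

For $x\ge0$, the pairs with $\lambda_i<e^{-x}/d$ have total mass at most $e^{-x}$. Hence $\|\log\lambda_X\|_{L^2}\le\log d+\sqrt2$. By Lemma A.2, the expectation above is at most $4G^2(\log d+\sqrt2)\|h\|^2$ in absolute value. Since $4\sqrt2+1<8$, the bound on $F_1''$ follows. ∎

### A.2 Estimation Errors

Set $\omega_k=6\kappa q_k^{3/2}\sqrt{d/k}$.

**Lemma A.4 (Tracking).** *There is an event $\mathcal E$ of probability at least $1-\rho$ on which, for all $k\ge1$,*
$$\|\hat\lambda_k-\lambda(\theta_k)\|_1\le\omega_k,\qquad\sum_i\|\hat J_{k,i}-J_i(\theta_k)\|\le Gq_k\omega_k .$$

*Proof.* For $t\in[k,k+1]$, let $\theta(t)=\theta_k+(t-k)\alpha_kv_k\in\Theta$ and $u=t\alpha_kv_k$. By Lemma A.3,
$$\frac{\mathrm d}{\mathrm dt}\big[t\lambda_i(\theta(t))\big]=\mathbb E_{\theta(t)}\big[\mathbf 1_{X=i}(1+\langle Z,u\rangle)\big],\qquad\frac{\mathrm d}{\mathrm dt}\big[tJ_i(\theta(t))\big]=\mathbb E_{\theta(t)}\big[\mathbf 1_{X=i}(Z+Qu)\big].$$
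The direction $v_k$ is determined by earlier rollouts, and $t=k+U$ is uniform on $[k,k+1]$. Integrating over $t$ shows that $k(\hat\lambda_k-\lambda(\theta_k))$ and $k(\hat J_k-J(\theta_k))$ are martingales started at zero.

We always have $\|u\|\le2\mu$. By Lemma A.2, for integers $q\ge2$, the two updates in step 5 have $L^q$ norms at most
$$1+2\mu qG\le q\kappa\qquad\text{and}\qquad qG+2\mu q^2G^2\le q^2G\kappa .$$
Centering at most doubles these norms. Lemma A.1, with the Frobenius norm for matrices, then bounds the $L^q$ norms of the two estimation errors by $2\kappa q^{3/2}/\sqrt k$ and $2G\kappa q^{5/2}/\sqrt k$.

Take $q=q_k$. By Markov's inequality, each error exceeds $e$ times its bound with probability at most $e^{-q_k}\le\rho/(4k^2)$. These probabilities sum to less than $\rho$. Cauchy–Schwarz over the $d$ rows and $2e<6$ complete the proof. ∎

**Lemma A.5 (Entropy Gradient).** *On $\mathcal E$, for all $k\ge1$, $\|\hat g_k-g(\theta_k)\|\le e_k:=6Gq_k^2\omega_k$.*

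*Proof.* Drop the index $k$. Let $\sigma=e^{-q}\le1/k$, so that $\sigma\le\sqrt{d\sigma}\le\omega/16$. Put $\lambda_i^\sigma=\max\{\lambda_i,\sigma\}$, $\phi_i=\log(\lambda_i^\sigma/\bar\lambda_i)$ and $\chi_i=\log(\lambda_i/\lambda_i^\sigma)$. Then
$$\hat g-g=-\sum_i(\hat J_i-J_i)\log\bar\lambda_i+\mathbb E[Z\phi_X]+\mathbb E[Z\chi_X],$$
where the expectations are over a fresh rollout at $\theta_k$, with $\bar\lambda$ held fixed.

**First term.** Since $|\log\bar\lambda_i|\le q$, its norm is at most $Gq^2\omega$.

**Second term.** For $x,y\in[\sigma,1]$ we have $x|\log(x/y)|\le(1+q)|x-y|$. For $x\le y$ this follows from $\log t\le t-1$. For $x>y$, write the left side as $(x-y)\log(x/y)+y\log(x/y)$, and bound the two parts by $q(x-y)$ and $x-y$.

Clipping is non-expansive, so $\mathbb E|\phi_X|\le(1+q)\omega$. Also $|\phi_i|\le q$. With $M=eqG$, Lemma A.2 gives
$$\mathbb E\big[\|Z\|\mathbf 1_{\|Z\|>M}\big]\le(qG)^q/M^{q-1}=M\sigma .$$
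Hence $\|\mathbb E[Z\phi_X]\|\le M\big((1+q)\omega+q\sigma\big)\le4.3\,Gq^2\omega$.

**Third term.** Since $x\log^2x\le1$ on $(0,1]$, we have $\mathbb E\chi_X^2\le d\sigma$. Thus $\|\mathbb E[Z\chi_X]\|\le G\sqrt{d\sigma}\le G\omega/16$.

The three bounds sum to less than $6Gq^2\omega$. ∎

## B Convergence of PGT

### B.1 Proof of Theorem 5.3

We work on $\mathcal E$. Fix $k\ge1$ and write $\alpha=\alpha_k$, $g=g(\theta_k)$, $r=\|\lambda(\theta_k)-\lambda^*\|_1\le2$ and $f_k=F^*-F_1(\theta_k)$.

**(1) Targets are estimated accurately.** Suppose $\|v\|\le2\mu$ and $\theta_k+\alpha v\in\Theta$. Lemmas A.3 and A.4 give
$$\|y_k(v)-\hat\lambda_k-\hat J_kv\|_1\le2\alpha\mu^2G^2+\omega_k+2\mu Gq_k\omega_k\le\frac{\kappa^2}{2k}+\kappa q_k\omega_k\le b_k.\tag{1}$$

**(2) The direction towards $\lambda^*$ is admissible.** Choose an integer $n$ with $\alpha'=1-(1-\alpha)^{1/n}\le\bar\alpha$. Starting at $\theta_k$, apply Assumption 5.2 $n$ times with parameter $\alpha'$. Each application multiplies $\lambda-\lambda^*$ by $1-\alpha'$, so the total displacement is at most
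$$\mu r\alpha'\sum_{j=0}^{n-1}(1-\alpha')^j=\alpha\mu r .$$
Write the endpoint as $\theta_k+\alpha v^*\in\Theta$. Then
$$\|v^*\|\le\mu r\le2\mu,\qquad\lambda(\theta_k+\alpha v^*)=(1-\alpha)\lambda(\theta_k)+\alpha\lambda^*.$$
This means $y_k(v^*)=\lambda^*$. Since $\mathcal R(\lambda^*)\le0$, inequality (1) shows that $v^*\in\mathcal V_k$. In particular $\mathcal V_k$ is nonempty and $v_k\in\mathcal V_k$.

**(3) Constraint violation.** By (1), $\mathcal R(y_k(v_k))\le2b_k$. Also $F_2(\theta_1)\le\|\lambda(\theta_1)-\lambda^*\|_1\le2$ and $\sum_{1\le k<N}b_k\le2Nb_N$. Convexity and (Avg) give
$$F_2(\theta_N)\le\frac2N+4b_N\le5b_N,$$
which is the stated bound.

**(4) Entropy gap.** By Pinsker's inequality, $\mathcal H$ is $1$-strongly concave in $\ell_1$ on the simplex. Therefore
$$F_1(\theta_k+\alpha v^*)-F_1(\theta_k)\ge\alpha f_k+\tfrac12\alpha(1-\alpha)r^2 .$$
By Lemma A.3, the left side is at most $\alpha\langle g,v^*\rangle+2L\mu^2\alpha^2$. Using $\|v^*\|/\mu\le r\le2$, we obtain
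$$\langle g,v^*\rangle-\frac{\|v^*\|^2}{2\mu^2}\ge f_k-2\alpha(1+L\mu^2).\tag{2}$$

The projection $v_k$ maximizes $\langle\hat g_k,v\rangle-\|v\|^2/(4\mu^2)$ over $\mathcal V_k$. By Lemma A.5 and Young's inequality, every $v$ satisfies $|\langle\hat g_k-g,v\rangle|\le\mu^2e_k^2+\|v\|^2/(4\mu^2)$. Consequently,
$$\begin{aligned}\langle g,v_k\rangle&\ge\langle\hat g_k,v_k\rangle-\frac{\|v_k\|^2}{4\mu^2}-\mu^2e_k^2\\&\ge\langle\hat g_k,v^*\rangle-\frac{\|v^*\|^2}{4\mu^2}-\mu^2e_k^2\\&\ge\langle g,v^*\rangle-\frac{\|v^*\|^2}{2\mu^2}-2\mu^2e_k^2.\end{aligned}\tag{3}$$

Lemma A.3 also gives $f_{k+1}\le f_k-\alpha\langle g,v_k\rangle+2L\mu^2\alpha^2$. We insert (2) and (3) and multiply by $k+1$:
$$(k+1)f_{k+1}\le kf_k+2\mu^2e_k^2+\frac{2+4L\mu^2}{k+1}.$$
This recursion does not require $f_k\ge0$.

**(5) Summation.** Since $2\mu G\le\kappa$, we have $2\mu^2e_k^2\le648\kappa^4q_k^7d/k$ and $2+4L\mu^2\le10\kappa^2d\le\kappa^4q_k^7d$. With $f_1\le\log d$, it follows that
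$$Nf_N\le\log d+649\,\kappa^4q_N^7\,d\,(1+\log N)\le650\,\kappa^4q_N^8\,d .$$
The bound on $P_\beta$ follows because $35^2q_N^5\le650q_N^8$. Optimality of $\lambda^*$ was never used. ∎

### B.2 Proof of Corollary 5.4

Part (a) is immediate from Theorem 5.3.

For (b), strong duality gives $F_1(\theta)-\nu^*F_2(\theta)\le F^*$ on $\Theta$. Apply (a) with $\delta=\epsilon/(1+\nu^*)$.

For (c), let $t=\epsilon/(2\log d)<1$ and $\lambda^\circ=(1-t)\lambda^*+t\lambda(\bar\theta)$. Convexity gives $\mathcal R(\lambda^\circ)+t\xi\le0$, and concavity gives $\mathcal H(\lambda^\circ)\ge F^*-\epsilon/2$. Apply Theorem 5.3 to the constraint $\mathcal R+t\xi$ and the comparator $\lambda^\circ$, with accuracies $\epsilon/2$ and $\delta+t\xi$.

For (d), the point $\tilde\theta_k$ lies on the segment $[\theta_k,\theta_{k+1}]$, of length at most $2\mu\alpha_k$. By Lemma A.3, $F_1$ and $\lambda$ differ there from their linear interpolants by at most $L\mu^2\alpha_k^2/2$ and, in $\ell_1$, $G^2\mu^2\alpha_k^2/2$. These errors are summable. Now use the convexity of $\mathcal R$ and sum the bounds of Theorem 5.3 at the endpoints, noting that $\theta_0=\theta_1$. ∎

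## C Proof of Theorem 6.1

### C.1 Testing Bounds

We use two known facts. First, distinguishing Bernoulli laws with parameters in $[1/4,3/4]$ at distance $t$, with probability $2/3$, takes $\Omega(t^{-2})$ samples.

The second is the lower bound for tolerant uniformity testing [20, Thm. 1.1 and Cor. 3.2]. *There is an absolute $c_0>0$ such that, for $m\ge2$ and $0<t\le c_0$, deciding with probability $4/5$ whether a law $P$ on $\{1,\dots,m\}$ satisfies $\|P-\mathrm{Unif}\|_1\le t$ or $\|P-\mathrm{Unif}\|_1\ge2t$ takes at least $c_0m/(t^2\log m)$ samples.*

Write $z(P)=\frac14\|P-\mathrm{Unif}\|_1$. To keep our instances feasible, we need a version in which the alternative is bounded.

**Lemma C.1.** *There is an absolute $c_1>0$ such that, for $0<\eta\le\frac12$ and $0<\Delta\le c_1\eta/\sqrt{\log m}$, separating $z\le\Delta$ from $2\Delta\le z\le\eta/8$ with probability $2/3$ takes $\Omega(m/(\Delta^2\log m))$ samples.*

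*Proof.* Suppose a test does so with $n$ samples. A majority vote raises its success probability to $9/10$ with $O(n)$ samples.

The empirical law $\hat P$ of $n'$ samples satisfies $\mathbb E\|\hat P-P\|_1\le\sqrt{m/n'}$. So $n'=O(m/\eta^2)$ ensures $|z(\hat P)-z(P)|\le\eta/32$ with probability $9/10$. Answer "far" if $z(\hat P)>\eta/16$, and otherwise run the amplified test.

For small $c_1$ we have $\Delta\le\eta/32$, and this procedure separates $z\le\Delta$ from $z\ge2\Delta$ with probability $4/5$. Hence $O(n+m/\eta^2)\ge c_0m/(16\Delta^2\log m)$. Since $m/\eta^2\le c_1^2m/(\Delta^2\log m)$, the claim follows for small $c_1$. ∎

### C.2 Hard Instances

All instances have actions $\{0,1\}$ and $\gamma=\frac12$. The start state $\circ$ is left after one step, and all other states are absorbing. A trajectory under any policy can therefore be simulated from one sample of the unknown transition law.

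Take $\Theta=[-\log11,\log11]$ and $\psi(\circ,a;\theta)=a\theta$. Action $1$ then has probability $x=e^\theta/(1+e^\theta)\in[\frac1{12},\frac{11}{12}]$ at $\circ$. In both families below, $\lambda$ is affine in $x$, and
$$|\theta-\theta'|\le14|x-x'|\le14\|\lambda(\theta)-\lambda(\theta')\|_1 .$$
This verifies the parametrization conditions of $\mathcal C_d$. Let $h_2$ denote the binary entropy, and recall that $h_2''\le-4$.

**(1) The term $1/\epsilon$.** Action $0$ leads to state $0$. Action $1$ leads to state $1$ with unknown probability $w$, and to state $2$ otherwise. Set $\psi=0$ at the absorbing states and $\mathcal R\equiv-1$, and add unreachable states to reach dimension $d$. Then
$$F_1=\tfrac32\log2+h_2(x)+\tfrac x2h_2(w).$$
The maximizer $x^*(w)$ corresponds to $\theta=h_2(w)/2\in\Theta$, and $P_\beta=F^*-F_1\ge2(x-x^*(w))^2$.

The function $x^*$ has a positive derivative at $w=\frac14$. For a suitable absolute $C$ and small $\epsilon$, the instances $w=\frac14$ and $w=\frac14+C\sqrt\epsilon$ thus have disjoint sets of $\epsilon$-optimal parameters. A successful algorithm distinguishes them, so $N=\Omega(1/\epsilon)$ in both (a) and (b).

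**(2) A constrained family.** Let $d=2(m+1)$. Both actions lead from $\circ$ to a state $j\sim P$ in $\{1,\dots,m\}$, and $\psi(s,a;\theta)=a\theta$ at every state. For $0<\eta\le\frac12$ and $x_0\in\{\frac13,\frac12\}$, define
$$\mathcal R(\lambda)=\frac12\sum_{j=1}^m\Big|\lambda_{(j,0)}+\lambda_{(j,1)}-\frac1{2m}\Big|-\Delta+\eta\Big(\sum_s\lambda_{(s,1)}-x_0\Big).$$
This function is convex, $1$-Lipschitz and independent of $P$. With $z=z(P)$,
$$F_1=\text{const}(P)+h_2(x),\qquad F_2=z-\Delta+\eta(x-x_0).$$
Call $P$ *near* if $z\le\Delta$, and *far* if $2\Delta\le z\le\eta/8$. Whenever $z\le\eta/8$, the choice $x=\frac1{12}$ gives $F_2\le-\eta/8$.

**(3) Part (a).** Take $x_0=\frac12$, $\eta=6/\sqrt\beta\le\frac12$ and $\Delta=2\eta\sqrt\epsilon$.

If $P$ is near, then $x=\frac12$ is feasible. So $P_\beta\ge2(x-\frac12)^2$, and $P_\beta\le\epsilon$ forces $x\ge\frac12-\sqrt\epsilon$.

If $P$ is far, put $t=(z-\Delta)/\eta\in[2\sqrt\epsilon,\frac18]$. The point $\frac12-t$ is feasible and $h_2(\frac12)-h_2(\frac12-t)\le4t^2$, so $F^*-F_1\ge-4t^2$ everywhere. Any $x\ge\frac12-\sqrt\epsilon$ has $F_2\ge\eta t/2$, and hence
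$$P_\beta\ge-4t^2+9t^2\ge20\epsilon>\epsilon .$$
Thresholding the output at $\frac12-\sqrt\epsilon$ therefore separates near from far. Lemma C.1 applies because $\epsilon\le c/\log d$, and gives $N=\Omega(d\beta/(\epsilon\log d))$.

**(4) Part (b).** Take $x_0=\frac13$, $\eta=\min\{\frac12,\,8\xi+\delta/\epsilon\}$ and $\Delta=\delta+3\eta\epsilon$. The margin is at least $\eta/8\ge\xi$.

If $P$ is near, then $x=\frac13$ is feasible. Since $h_2'>\frac12$ on $(0,\frac13]$, every $(\epsilon,\delta)$-solution has $x\ge\frac13-2\epsilon$. If $P$ is far, any such $x$ has $F_2\ge\Delta-2\eta\epsilon>\delta$. The output again separates the two cases.

We have $\Delta/\eta\le2\delta+4\epsilon$, so Lemma C.1 applies. As $\Delta\le24(\delta+\xi\epsilon)$, it gives
$$N=\Omega\Big(\frac{d}{(\delta+\xi\epsilon)^2\log d}\Big).$$
Together with step (1), this proves (b).

**(5) Affine constraints.** Take $m=2$ and replace the first term of $\mathcal R$ by $\frac12\sum_a(\lambda_{(1,a)}-\lambda_{(2,a)})$. For the two laws that give state $1$ probability $\frac12$ and $\frac12+4\Delta$, this term equals $z(P)\in\{0,2\Delta\}$. Steps (3) and (4) separate these two laws, and the Bernoulli bound gives $N=\Omega(\Delta^{-2})$. ∎
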